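# Limits of Population-Based Moving Averages in Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online continual learner can reduce gradient noise by deploying a moving average of its iterates, but the best averaging weight is known only in hindsight. Cai et al. (2022) search for it with a population of two averaged models and ask whether less memory would do. We determine the memory this task requires for isotropic quadratic losses with Gaussian gradient noise and bounded drift. The learner's error at a deployment time $T$ is compared, in the worst case, with that of the best exponential moving average of tuned SGD. Let $N=T/\tau$ be large, where $\tau$ is the time it takes drift to overtake noise. Plain SGD is within a factor $O(N)$ of this benchmark.

We prove that, in high dimension, the best factor attainable by a population of $P\le N^{3/2}$ averages is $\Theta(\min\{N,N^3/P^2\})$, whatever the learning rate schedule. Hence population-based search improves on plain SGD by at most a constant until $P$ exceeds $N$. If stored models may be merged linearly and $\tau\ge3\log N$, a factor $C\in[100,N]$ takes $\log(N/C)\log(N^3C)/(2\pi^2)+O(\log N\log\log N)$ models. Finally, in any dimension $d$ and for large $N/C$, every learner needs $\Omega(d\log^3(N/C))$ bits. This includes nonlinear learners that replay past objectives and receive $d$ bits of late validation feedback.

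## 1 Introduction

When the training objective drifts, the learning rate cannot be annealed to zero, so the iterates of SGD remain noisy. Averaging them removes noise but adds lag. The balance is set by the weight $\gamma$ of an exponential moving average (EMA), and the right weight depends on how the stream turns out.

Cai et al. (2022) address this in online continual learning (OCL) with the Adaptive Moving Average (AMA). AMA keeps two averages with different weights. It periodically copies the one with better validation accuracy over the other and moves both weights toward the winner. The authors name the memory taken by these models as a limitation and leave cheaper weight adaptation to future work.

We ask how much memory is needed to do as well as the best weight. The question is separate from the size of the replay buffer. It concerns the model-sized state that the optimizer carries from one step to the next.

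The answer depends on what the learner may do with that state. The table gives the cost of coming within a factor 200 of the best EMA, in the quadratic model of Sec. 3 with unit noise and drift $1/T$ per step. This is the order at which the optimum of the pure replay objective moves late in a run.

| Learner | Necessary and sufficient | Dimension |
|---|---|---|
| Reweights, copies and selects averages, as AMA does | $\Theta(\sqrt T)$ models | high |
| Also merges them linearly | $(1+o(1))\log^2T/(6\pi^2)$ models | high |
| Arbitrary, with replay and $d$ bits of late validation feedback | $\Theta(d\log^3T)$ bits | $d\ge3\log_2T$ |

In short, we give matching upper and lower bounds for population-based search over the averaging weight. We then show that one linear merge at deployment replaces a polynomial population by a polylogarithmic one, and we find the leading constant. An information-theoretic bound shows that, at this drift rate, no other design saves more than a constant factor in bits.

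## 2 Related Work

**Moving averages with little memory.** Iterate averaging is classical (Polyak & Juditsky, 1992), and AMA tunes it by population-based search (Jaderberg et al., 2017). Le Roux (2019) approximates a prescribed tail average with a few accumulators. Melis (2022) adapts the tail length with two averages and proves that the length is near-optimal once in a while, under monotonicity assumptions. Theorem 1 covers this method as well as AMA.

**Choosing the average afterwards.** The closest method is the post-hoc EMA of Karras et al. (2024). It synthesizes a new averaging profile from stored snapshots by least squares, and its accuracy is measured empirically. The idea of merging stored averages is theirs. Wang et al. (2026) and Dorn et al. (2026) aggregate predictors with several memory lengths. We know of no lower bound on the memory needed to compete with the best weight under drift.

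**Approximating geometric sequences.** All geometric sequences of length $T$ lie near a subspace of dimension $O(\log T\log(1/\varepsilon))$ (Beckermann & Townsend, 2017; Hazan et al., 2017). Dvijotham et al. (2024) use related rational approximations to save memory in private counting. An upper bound of order $\log^2$ is therefore expected. What Theorem 2 adds is the lower bound against adaptive learners and the leading constant for each ratio. We borrow graded nodes and a logarithmic integral from Newman (1964) and Ganelius (1979), as well as classical rational interpolation (Walsh, 1935).

**Streaming lower bounds.** Datar et al. (2002) and Cohen & Strauss (2003) bound the space needed to approximate windowed and decayed sums. Our learner need not compute any particular sum. It only has to predict as well as the best one.

## 3 Preliminaries

**Problem definition.** Fix positive integers $\tau,N$, and put $T=N\tau$ and $\chi=\tau^{-3/2}$. A *stream* is a sequence $\mu_0=0,\mu_1,\dots,\mu_T\in\mathbb R^d$, fixed in advance. We assume:

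- **A1** The loss at step $k$ is $l_k(\theta)=\frac12\|\theta-\mu_k\|^2$.
- **A2** The stochastic gradient is $g_k(\theta)=\theta-y_k$, where $y_k=\mu_k+\xi_k$ and the $\xi_k\sim\mathcal N(0,I/d)$ are independent.
- **A3** $\|\mu_k-\mu_{k-1}\|\le\chi$.

Over $\tau$ steps, both the possible drift and the averaged noise have size $\tau^{-1/2}$. Our assumptions differ from those of Cai et al. in bounding the noise in mean square and in placing the drift bound on the minimizer.

Under pure replay with the squared loss and bounded data, the minimizer is a running mean, which moves by $O(1/k)$ at step $k$. This motivates the case $\chi=1/T$, in which $N=T^{1/3}$.

**Evaluation protocol.** The reference is SGD with the step size $1/\tau$ that balances drift and noise, together with its EMAs. With $\beta=1-1/\tau$ and zero initial values,

$$\theta_k=\beta\theta_{k-1}+(1-\beta)y_k,\qquad \theta_k^\gamma=\gamma\theta^\gamma_{k-1}+(1-\gamma)\theta_k .$$

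The *window* of $\gamma\in[0,1)$ is $w=(1+\gamma)/(1-\gamma)$. Define

$$R(\gamma)=\mathbb E\|\theta^\gamma_T-\mu_T\|^2,\qquad R^*=\inf_{w\le T}R(\gamma).$$

A learner with output $\hat\theta$ is *$C$-competitive* if $\mathbb E\|\hat\theta-\mu_T\|^2\le CR^*$ on every stream. Plain SGD is $68N$-competitive (Lemma 1).

**Learners.** In the first two classes, stored vectors start at zero. All coefficients and choices at step $k$ may depend on everything up to step $k$, including $\mu_1,\dots,\mu_k$. Validation is thus free and exact.

*Population learner.* It stores two working vectors, such as a model and its momentum, and $P$ averages. Each new working vector is a linear combination of the old working vectors and $y_k$. Each new average is a linear combination of these three vectors and any *one* old average. The output is a linear combination of the working vectors and one average. AMA on SGD is the case $P=2$, with any momentum, weight decay and learning rate schedule, including the MALR schedule of Cai et al.

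*Linear learner.* It stores $m$ vectors, replaces them at each step by linear combinations of themselves and $y_k$, and outputs a linear combination of them.

*General learner.* It keeps $S$ bits between steps, and has free random coins and unlimited computation within a step. At step $k$ it obtains one gradient, with fresh noise, of any $l_i$ with $i\le k$. It may also ask yes/no questions about $\mu_1,\dots,\mu_k$, at most $d$ of them during the last $\tau$ steps.

Below, $c$ and $N_0$ denote positive absolute constants, and logarithms are natural unless marked.

## 4 Method

We first find the limit of population-based search, then improve on it by merging, and finally bound all learners. Proofs are in the appendices.

### 4.1 Population-Based Search

**Theorem 1.** *Assume A1 to A3, and let $N\ge N_0$ and $P\ge1$.*

*(a) If $d\ge400(T+P)$, every $C$-competitive population learner has $C\ge c\min\{N,N^3/P^2\}$.*

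*(b) In every dimension, selecting the best of the SGD model and $P$ fixed EMAs is $\min\{68N,\ 68+1088N^3/P^2\}$-competitive.*

Thus AMA has the same worst-case order as no averaging at all, and so does any population of up to $N$ members. Beyond that size, adapting and copying gain only a constant factor over a fixed grid.

**Why does selection fail?** In our example the optimum makes four similar excursions in orthogonal directions. The means of the long EMAs then trace a curve of length about $\chi T$. The optimum next travels toward a random point of this curve, so that one EMA becomes unbiased and has squared error $O(1/T)$. A population can cover the curve only to resolution $\chi T/P$. A small displacement in the last $\tau$ steps prevents the learner from reading the destination off recent gradients.

### 4.2 Merged Moving Averages

For distinct weights $\gamma_1,\dots,\gamma_m\in(0,1)$, let

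$$B(z)=\prod_{i=1}^m\frac{z-\gamma_i}{1-\gamma_iz},$$

and let $B_i$ be this product without its $i$-th factor. We approximate $\theta_T^\gamma$ by

$$\hat\theta(\gamma)=\theta_T-\sum_{i=1}^m a_i(\gamma)\,(\theta_T-\theta_T^{\gamma_i}),\qquad a_i(\gamma)=\frac{\gamma}{\gamma_i}\,\frac{1-\gamma_i^2}{1-\gamma\gamma_i}\,\frac{B_i(\gamma)}{B_i(\gamma_i)} .\tag{1}$$

Write $L=\log N$, $q(x)=\frac12(3x-\log C)$ and $\nu(x)=\frac2{\pi^2}(q(x)+4\log L)$.

> **Algorithm 1: Merged Moving Averages**
>
> 1. Set $x_1=\log(C/68)-\log L$. Choose $x_2<x_3<\cdots$ with $\int_{x_i}^{x_{i+1}}\nu=1$, stopping at the first $x_m\ge L+\log L$.
> 2. Run SGD with step size $1/\tau$, and maintain the EMAs with windows $\tau e^{x_1},\dots,\tau e^{x_m}$.
> 3. Deploy the point of smallest loss $l_T$ in the span of the $m+1$ stored vectors.

**Theorem 2.** *Assume A1 to A3, and let $N\ge N_0$, $\tau\ge3\log N$ and $100\le C\le N$. The least number of vectors with which a linear learner can be $C$-competitive in every dimension is*

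$$\frac{\log(N/C)\,\log(N^3C)}{2\pi^2}+O(\log N\log\log N).$$

*Algorithm 1 attains this. The lower bound for $m$ vectors holds whenever $d\ge400(\tau+m)$. In these dimensions, no linear learner with $m\le\frac15\log N$ vectors is $N/(2800(m+1)^3)$-competitive.*

The lower bound shows that a slowly drifting stream can write unrelated vectors into different EMAs (Lemma 5). Any one of them can become the optimum during the last $\tau$ steps, so the learner has to keep them all.

**Computational complexity.** Algorithm 1 uses one gradient and $m+1$ vector updates per step. Under A1, its last step needs only the Gram matrix of the stored vectors and the losses at these vectors and at $0$.

### 4.3 Arbitrary Learners

Quantization, sketching and coordinate-wise optimizers fall outside the linear class, as does replaying old objectives. The next theorem covers them.

**Theorem 3.** *Assume A1 to A3.*

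*(a) Let $d\ge1$, $C\ge1$ and $N/C\ge N_0$. Every $C$-competitive general learner has $S\ge c\,d\log^3(N/C)$.*

*(b) Let $N\ge N_0$, $\tau\ge3\log N$ and $d\ge3\log_2T$. There is a $200$-competitive general learner with $S=O(d\log^2N\log T)$ that uses no replay.*

The bounds match whenever $N=T^{\Omega(1)}$ and $200\le C\le N^{0.99}$. In this range, tuning the weight costs a factor of order $\log^2T$ over storing one model with $\Theta(\log T)$ bits per coordinate.

## 5 Conclusion

We determined the memory needed to compete with the best EMA under drift. Selection from a population needs polynomially many models, a linear merge needs a squared-logarithmic number, and arbitrary learners need a cubed-logarithmic number of bits per parameter.

The results have limitations. They concern worst-case streams, a single deployment time and isotropic quadratics, and their constants are large. They do not contradict the gains that Cai et al. observed on natural data, and we report no experiments. Our gradient noise is Gaussian, which differs from the noise of sampling a finite buffer, and the upper bounds assume exact validation. The population needed when only a fixed number of models may be merged remains open.

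## A Common Tools

Set $\theta_k=\mu_k=0$ for $k\le0$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a power series $f$, let $|f|_1$ and $|f|_\infty$ be the norms of its coefficient sequence, so that $|fg|_p\le|f|_1|g|_p$. We use throughout that

$$\chi\tau=\tau^{-1/2},\qquad 1-\gamma=\frac2{w+1},\qquad\gamma\le e^{-2/w},\qquad\Big|\frac{1-z}{1-\gamma z}\Big|_1=2 .$$

Unfolding the recursions gives

$$\theta_T^\gamma=\sum_{s<T}\kappa_sy_{T-s},\qquad\kappa_s=(1-\beta)(1-\gamma)\sum_{a+b=s}\beta^a\gamma^b .$$

The sequence $\kappa$ is the law of a sum of two independent geometric variables. In particular, $\sum_{s<h}\kappa_s\le1-\gamma^h$.

**Lemma 1.** *We have $\mathbb E\|\theta_k-\mu_k\|^2\le2/\tau$. For $w\le T$, the variance $\sum_{s<T}\kappa_s^2$ of $\theta^\gamma_T$ lies between $1/(34\max\{w,\tau\})$ and $1/w$.*

*Proof.* The bias of $\theta_k$ is at most $\chi\beta/(1-\beta)\le\tau^{-1/2}$, and its variance is at most $1/\tau$.

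The sequence $(1-\gamma)\gamma^s$ has squared $\ell_2$ norm $1/w$, and convolution with a probability sequence cannot increase it. For the lower bound, let $n=\lceil\max\{w,\tau\}\rceil\le T$. Then

$$\sum_{s<n}\kappa_s\ge(1-\beta^{n/2})(1-\gamma^{n/2})\ge(1-e^{-1/2})(1-e^{-1})>17^{-1/2}.$$

Cauchy–Schwarz gives a variance of at least $1/(17n)$. ∎

Write $r[\theta]=\sum_sr_s(\theta_{T-s}-\theta_{T-s-1})$ for a power series $r$. The EMA recursion shows that $\theta_T-\theta_T^\gamma=r[\theta]$ for $r=\gamma/(1-\gamma z)$.

**Lemma 2.** *We have $\|r[\theta]\|_{L^2}\le\chi|r|_1+\sqrt2\,\chi\tau\,|(1-z)r|_1$. If $w,w'\ge\tau$, then $\|\theta_T^\gamma-\theta_T^{\gamma'}\|_{L^2}\le4\chi|w-w'|$.*

*Proof.* Split $\theta_k=\mu_k+(\theta_k-\mu_k)$. Apply A3 to the first part, and summation by parts with Lemma 1 to the second. For the last claim take $r=(\gamma-\gamma')/((1-\gamma z)(1-\gamma'z))$. It satisfies $|r|_1=|w-w'|/2$ and $|(1-z)r|_1\le2|w-w'|/(w+1)$. ∎

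We describe the first $T-h$ steps of a stream by the vector polynomial $\Phi(z)=\sum_{s\ge0}\mu_{T-h-s}z^s$. Any polynomial of degree less than $T-h$ with $\Phi(0)=0$ defines a prefix that starts and ends at $0$. Up to sign, its increments are the coefficients of $(1-z)\Phi$.

**Lemma 3.** *If $\Phi(\beta)=0$ and $\gamma>\beta$, then*

$$\mathbb E\theta_T^\gamma=\gamma^h\,\Gamma(\gamma)\,\Phi(\gamma)+\sum_{s<h}\kappa_s\mu_{T-s},\qquad\Gamma(\gamma)=\frac{\gamma(1-\gamma)(1-\beta)}{\gamma-\beta}.$$

*Proof.* For $s\ge h$, substitute $\kappa_s=(1-\beta)(1-\gamma)(\gamma^{s+1}-\beta^{s+1})/(\gamma-\beta)$. The terms in $\beta^{s+1}$ sum to a multiple of $\Phi(\beta)$. ∎

The next lemma limits what fresh gradients add to a span.

**Lemma 4.** *Let $d\ge400$ and $h\le d/100$, and let $H$ be a subspace of dimension at most $d/2$. Let $\xi_1,\dots,\xi_h\sim\mathcal N(0,I/d)$ be independent. With probability at least $1/2$, the following holds for all subspaces $V\subseteq H$ and all $\zeta,a_1,\dots,a_h\in H$ with $\sum\|a_s\|^2\le1$:*

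$$\operatorname{dist}\big(\zeta,\ V+\operatorname{span}\{a_s+\xi_s\}\big)\ge\tfrac16\operatorname{dist}(\zeta,V).$$

*Proof.* For a $D\times h$ standard Gaussian matrix with $D\ge h$, each of the bounds $s_{\max}\le\sqrt D+\sqrt h+t$ and $s_{\min}\ge\sqrt D-\sqrt h-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=\sqrt d/10$. With probability at least $1-2e^{-2}$, the matrix with columns $\xi_s$ has norm at most $1.2$, and its projection onto $H^\perp$ has $s_{\min}\ge1/2$.

Let $\varepsilon=\|\zeta-v-\sum\lambda_s(a_s+\xi_s)\|$ with $v\in V$. Projecting onto $H^\perp$ gives $\|\lambda\|\le2\varepsilon$. Hence $\operatorname{dist}(\zeta,V)\le\varepsilon+2.2\|\lambda\|\le6\varepsilon$. ∎

## B Analysis of Population-Based Search

### B.1 Proof of Theorem 1(a)

**The streams.** Let $\ell=\lfloor T/8\rfloor$ and $h=T-5\ell$, and let $e_0,\dots,e_3$ be orthonormal. The prefix is given by

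$$\Phi(z)=\frac\chi4\,(z^\ell-\beta^\ell)\Big(\sum_{s=0}^\ell\min\{s,\ell-s\}z^s\Big)\sum_{i=0}^3z^{i\ell}e_i .$$

It has degree less than $5\ell$ and vanishes at $0$ and $\beta$. Its increments have norm at most $\chi$, and its coefficients have norm at most $\chi\ell/2$.

Independently, draw $t$ uniformly from $I=[0.68,0.74]$ and $J$ uniformly from the sphere of radius $\chi\tau$. Put $\gamma=t^{1/\ell}$. For large $N$ we have

$$\tfrac T2\le w\le T,\qquad\gamma^T\ge e^{-5},\qquad t-\beta^\ell\ge\tfrac12,\qquad\gamma(1-\gamma)\le\Gamma(\gamma)\le2(1-\gamma).$$

The tent polynomial in $\Phi$ is at least $t\lfloor\ell^2/4\rfloor$ at $\gamma$. Therefore

$$x:=\gamma^h\Gamma(\gamma)\Phi(\gamma)=\sigma\sum_{i=0}^3t^ie_i\quad\text{with }\sigma\ge c\chi T,\qquad\text{and}\quad\|\gamma^{-h}x\|\le\chi\ell .$$

After the prefix, the optimum moves linearly from $0$ to a point $u$ in $h-\tau$ steps. It then moves linearly to $u-J$ in $\tau$ steps. Thus $\mu_{T-s}=\omega_su-\omega_s'J$ for $s<h$, where $0\le\omega'_s\le\omega_s\le1$, and $\omega'_s=0$ for $s\ge\tau$.

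Let $A=\sum_{s<h}\kappa_s\omega_s$ and $A'=\sum_{s<h}\kappa_s\omega_s'$, so that $A'\le A\le1-\gamma^h$. Choose

$$u=ax+bJ,\qquad a=\frac1{1-A},\qquad b=\frac{1-A'}{1-A},\qquad 1\le b\le a\le\gamma^{-h}.$$

For large $N$ we have $\|u\|\le\chi\ell+e^5\chi\tau\le\chi T/4\le\chi(h-\tau)$, so A3 holds. By Lemma 3, $\mathbb E\theta_T^\gamma=x+Au-A'J=u-J=\mu_T$. Lemma 1 then gives $R^*\le2/T$.

**The learner's state.** Condition on the run up to step $T-h$, which is independent of $(t,J)$. Let $V_0$ be the span of the working vectors at that step, let $v_1,\dots,v_P$ be the averages, and put $V_p=V_0+\mathbb Rv_p$. By induction over the remaining steps, the output lies in $V_p+\operatorname{span}\{y_k:k>T-h\}$ for some $p$.

**The population misses $x$.** Choose a plane $\Pi\subseteq\operatorname{span}\{e_i\}$ orthogonal to $V_0$. Identify $f\in\Pi$ with the cubic $f(t)=\langle f,\sum t^ie_i\rangle$.

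For an orthonormal basis $f,g$ of $\Pi$, the Wronskian $W=f'g-fg'$ is a nonzero polynomial, and it depends on the basis only through its sign. The set of orthonormal pairs of cubics is compact, so $\max_I|W|$ is bounded below and $\max_I|W'|$ is bounded above by absolute constants. Hence there are absolute $c_1,c_2>0$ such that $|W|\ge c_1$ on a subinterval $I'$ of length $c_2$.

Let $f\in\Pi$ be any unit vector, and complete it to an orthonormal basis $f,g$. On $I'$ we have $|g|\le2$ and $|g'|\le4$, so $|f|\le c_1/8$ implies $|f'|\ge c_1/4$. A cubic has at most three monotone pieces. For $\varepsilon\le c_1/8$, the set $\{t\in I':|f(t)|\le\varepsilon\}$ therefore has measure at most $24\varepsilon/c_1$.

For each $p$, pick a unit vector $f_p\in\Pi$ orthogonal to $v_p$. Then $\operatorname{dist}(x,V_p)\ge\sigma|f_p(t)|$. Take $\varepsilon=c_1c_2/(48P)$ and a union bound. With probability at least $c_2/2$,

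$$\min_p\operatorname{dist}(x,V_p)\ge c\chi T/P.\tag{2}$$

**Knowing $u$ does not help.** Let $H_0$ be the span of all $V_p$ and $e_i$, so $\dim H_0\le P+6\le d/8$. Split $J=J_0+J_\perp$ with $J_0\in H_0$ and $J_\perp\perp H_0$. By Markov's inequality, $\|J_0\|\le\|J_\perp\|$ with probability at least $3/4$, independently of $t$.

On this event, let $\rho=\|J-\lambda u-v\|$ for some $\lambda\in\mathbb R$ and $v\in V_p$. The components in $H_0^\perp$ and $H_0$ give

$$|1-\lambda b|\,\|J_\perp\|\le\rho,\qquad|\lambda|\,a\operatorname{dist}(x,V_p)\le\rho+|1-\lambda b|\,\|J_0\|\le2\rho .$$

Either $|1-\lambda b|\ge1/2$, or $|\lambda|a\ge|\lambda|b\ge1/2$. Since $\mu_T=u-J$, it follows that

$$\operatorname{dist}(\mu_T,V_p+\mathbb Ru)\ge\tfrac14\min\{\chi\tau,\ \operatorname{dist}(x,V_p)\}.\tag{3}$$

**The remaining gradients.** Modulo $u$, the last $h$ observations are $-\omega_s'J+\xi_{T-s}$, and $\sum\|\omega'_sJ\|^2\le\tau(\chi\tau)^2=1$. Apply Lemma 4 with $H=H_0+\mathbb RJ$, simultaneously to all the subspaces $V_p+\mathbb Ru$. With (2) and (3), we obtain

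$$\mathbb E\|\hat\theta-\mu_T\|^2\ge c\min\Big\{\chi^2\tau^2,\frac{\chi^2T^2}{P^2}\Big\}=\frac cT\min\Big\{N,\frac{N^3}{P^2}\Big\}.$$

Some fixed $(t,J)$ attains this average, and its stream has $R^*\le2/T$. ∎

### B.2 Proof of Theorem 1(b)

Use the windows $\tau+p(T-\tau)/P$ for $p=1,\dots,P$. Every $w\in[\tau,T]$ is within $T/P$ of one of them. By Lemmas 1 and 2, the corresponding EMA has error at most

$$2R(\gamma)+32\chi^2T^2/P^2\le(2+1088N^3/P^2)\,R(\gamma).$$

By Lemma 1, the SGD model has error at most $68R(\gamma)$ when $w<\tau$, and at most $68N\,R(\gamma)$ for every $w\le T$. Selecting by loss does at least as well as each candidate. ∎

## C Analysis of Linear Learners

Parametrize a weight by $x=\log(w/\tau)$. Then

$$\Big|\frac{\gamma-\gamma'}{1-\gamma\gamma'}\Big|=\frac{|w-w'|}{w+w'}=e^{-K(x-x')},\qquad K(x)=\log\coth\frac{|x|}2=2\sum_{k\text{ odd}}\frac{e^{-k|x|}}k .$$

The function $K$ decreases in $|x|$. The series shows that $\int_{\mathbb R}K=\pi^2/2$ and that $\int_x^\infty K\le K(x)$ for $x>0$. If points are separated by at least $\eta$, then

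$$\sum_{i\ne j}K(x_i-x_j)\le2\sum_{k\ge1}K(k\eta)\le\frac{\pi^2}{2\eta}.\tag{4}$$

Hardy's inequality states that $\sum_s|g_s|/(s+1)\le\pi\|g\|_{H^1}$, where $\|g\|_{H^1}$ is the mean of $|g|$ on the unit circle (Duren, 1970, Ch. 3). For a product $B$ of $m$ factors as in Sec. 4.2, $|B'|$ is a sum of $m$ Poisson kernels on the circle. Taking $g=B'$ yields the known bound

$$|B|_1\le1+\pi m.\tag{5}$$

Finally, the main term of Theorem 2 is

$$M:=\frac2{\pi^2}\int_{\log C}^Lq(x)\,dx=\frac{\log(N/C)\log(N^3C)}{2\pi^2}.$$

### C.1 Upper bound in Theorem 2

For large $N$ we have $1\le\nu\le L$ on $[x_1,x_m]$. Hence the nodes are $1/L$-separated, and $m\le M+O(L\log L)\le L^2$. Since $\tau\ge3L$, every window is at least $3$, so $\gamma_i\ge1/2$.

If $w\le C\tau/68$, then $\theta_T$ has error at most $CR(\gamma)$ by Lemma 1. It remains to treat $C\tau/68\le w\le T$.

**The error of (1).** Since $B(1/\gamma)=1/B(\gamma)$, the function $(1-B(\gamma)B(z))/(1-\gamma z)$ has only simple poles, at the points $1/\gamma_i$. It also vanishes at infinity. Its partial fraction expansion gives

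$$\frac\gamma{1-\gamma z}-\sum_ia_i(\gamma)\frac{\gamma_i}{1-\gamma_iz}=\frac{\gamma B(\gamma)B(z)}{1-\gamma z}=:r(z).$$

This holds for $\gamma\notin\{\gamma_i\}$, and for all $\gamma$ by continuity. Thus $\hat\theta(\gamma)-\theta_T^\gamma=r[\theta]$. By Lemma 2, (5) and $w\ge\tau$,

$$\|\hat\theta(\gamma)-\theta^\gamma_T\|_{L^2}\le4(1+\pi m)\,|B(\gamma)|\,\chi w.\tag{6}$$

**The size of $B(\gamma)$.** We have $-\log|B(\gamma)|=\sum_iK(x-x_i)$, and each cell $[x_i,x_{i+1}]$ has $\nu$-mass one. Set aside a cell containing $x$. On every other cell, $\int K(x-y)\nu(y)\,dy$ is at most the value of $K(x-\cdot)$ at the endpoint nearer to $x$, and these endpoints are distinct.

The cell set aside has mass one and density at most $L$. Since $K(y)\le\log(3/|y|)$ for $|y|\le1$, its integral is at most $L\int_{|y|\le1/(2L)}K\le\log L+3$.

Now $\nu$ is linear, $K$ is even, and $[x-\log L,x+\log L]\subseteq[x_1,x_m]$. Using $K(\log L)\le3/L$, we get

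$$-\log|B(\gamma)|\ge\nu(x)\Big(\frac{\pi^2}2-2K(\log L)\Big)-\log L-3\ge q(x)+3\log L-9 .$$

For large $N$, this exceeds $q(x)+\log(47(1+\pi m))$. Since $e^{q(x)}=\chi w^{3/2}/\sqrt C$, the square of (6) is at most $C/(136w)$, which is at most $CR(\gamma)/4$ by Lemma 1. Therefore

$$\mathbb E\|\hat\theta(\gamma)-\mu_T\|^2\le(2+C/2)R(\gamma)\le CR(\gamma).\tag{7}$$

Both $\theta_T$ and $\hat\theta(\gamma)$ lie in the stored span, so Algorithm 1 is $C$-competitive. ∎

### C.2 Writing vectors into moving averages

**Lemma 5.** *Let $4\tau\le w_1<\dots<w_n\le T/(7n^2)$, and put $b_j=\prod_{i\ne j}|w_i-w_j|/(w_i+w_j)$. There are scalar sequences $\varphi_j(0),\dots,\varphi_j(T-\tau)$, zero at both ends, with*

$$|\varphi_j(k)|\le\frac{630n}{b_j},\qquad|\varphi_j(k)-\varphi_j(k-1)|\le\frac{630n}{b_jw_j},$$

*that have the following property. For any $\zeta_1,\dots,\zeta_n\in\mathbb R^d$ and any $j$, set*

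$$\mu_k=\sum_i\varphi_i(k)\zeta_i\quad(k\le T-\tau),\qquad\mu_{T-\tau+s}=\frac s\tau\zeta_j\quad(s\le\tau).$$

*Then $\theta_T^{\gamma_j}$ has mean $\mu_T=\zeta_j$, and so $R^*\le1/w_j$.*

*Proof.* Let $\ell=\lceil nw_n\rceil$, so that $\beta^\ell$ and all $\gamma_i^\ell$ are at most $e^{-2n}\le1/(2n+4)$. Define

$$E_j(z)=(1-(\beta z)^\ell)(1-(\gamma_jz)^\ell)\prod_{i=1}^n(1-(\gamma_iz)^\ell),$$

$$\Phi_j(z)=\frac{z\,E_j(z)}{(1-\gamma_jz)^2}\cdot\frac{z-\beta}{1-\beta z}\prod_{i\ne j}\frac{z-\gamma_i}{1-\gamma_iz}.$$

Each denominator divides its own factor of $E_j$. So $\Phi_j$ is a polynomial of degree less than $(n+2)\ell\le6n^2w_n\le T-\tau$. It vanishes at $0$, at $\beta$, and at every $\gamma_i$ with $i\ne j$.

We have $|E_j|_1\le2$ and $E_j(\gamma_j)\ge1/2$. The coefficients of $(1-\gamma z)^{-2}$ are $(s+1)\gamma^s\le w$. Those of $(1-z)(1-\gamma z)^{-2}$ are $\gamma^s-s(1-\gamma)\gamma^{s-1}\in[-1,1]$. With (5), this gives

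$$|\Phi_j|_\infty\le9nw_j,\qquad|(1-z)\Phi_j|_\infty\le9n .$$

At $\gamma=\gamma_j$ we have $\gamma\ge3/5$ and $1-\gamma\le1/(2\tau)$. Therefore

$$|\Gamma(\gamma)\Phi_j(\gamma)|=b_jw_j\,\frac{\gamma^2}{(1+\gamma)^3}\,\frac{1-\beta}{1-\beta\gamma}\,E_j(\gamma)\ge b_jw_j\cdot0.087\cdot\frac23\cdot\frac12\ge\frac{b_jw_j}{35}.$$

Let $A_j=\sum_{s<\tau}\kappa_s(1-s/\tau)\in[0,1]$, computed with the weight $\gamma_j$. Multiply $\Phi_j$ by

$$\frac{1-A_j}{\gamma_j^\tau\,\Gamma(\gamma_j)\,\Phi_j(\gamma_j)} .$$

Since $\gamma_j^\tau\ge1/2$, this scalar has magnitude at most $70/(b_jw_j)$. Let $\varphi_j(T-\tau-s)$ be the $s$-th coefficient of the result. The two bounds follow, and Lemma 3 with $h=\tau$ gives the mean $(1-A_j)\zeta_j+A_j\zeta_j=\zeta_j$. ∎

### C.3 Lower bound in Theorem 2

Let the learner store $m$ vectors. Put $n=m+1$ and $I=[\log(144nC),\ L-\log(7n^2)]$. We show that the learner is not $C$-competitive if $I$ has positive length and

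$$m\le\frac2{\pi^2}\int_I\big(q(x)-\log(7560n^2)\big)\,dx.\tag{8}$$

Choose weighted Fekete points, that is, $x_1,\dots,x_n\in I$ maximizing $\sum_jq(x_j)-\sum_{i<j}K(x_i-x_j)$. They are distinct, and each is optimal given the others. Put $w_j=\tau e^{x_j}$. A maximum is at least an average, so

$$q(x_j)+\log b_j=\max_{x\in I}\Big[q(x)-\sum_{i\ne j}K(x-x_i)\Big]\ge\frac{\int_Iq-m\pi^2/2}{|I|}\ge\log(7560n^2).$$

Apply Lemma 5 with $\zeta_j=\delta_je_j$, where the $e_j$ are orthonormal and $\delta_j=12\sqrt{nC/w_j}$. The increments of the prefix have norm at most

$$\sqrt n\,\max_j\frac{630n\delta_j}{b_jw_j}=\max_j\frac{7560n^2\chi}{b_je^{q(x_j)}}\le\chi .$$

Also $\delta_j\le\chi\tau$, because $w_j\ge144nC\tau$. Hence all $n$ streams satisfy A3.

Let $V$ be the stored span at step $T-\tau$. Its law is the same for all $n$ streams, and $\sum_j\operatorname{dist}(e_j,V)^2\ge n-m=1$. Fix $j$ with $\mathbb E\operatorname{dist}(e_j,V)^2\ge1/n$.

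On stream $j$, the output lies in $V$ plus the span of the last $\tau$ observations. Their means have total squared norm at most $\tau\delta_j^2\le1$. Lemma 4 with $H=V+\mathbb Re_j$ gives

$$\mathbb E\|\hat\theta-\mu_T\|^2\ge\frac{\delta_j^2}{72n}=\frac{2C}{w_j}\ge2CR^* .$$

To conclude, we may assume $m\le L^2$. If $I$ has positive length, the right side of (8) is at least $M-O(L\log L)$. Otherwise $\log(N/C)=O(\log L)$, so $M=O(L\log L)$ and there is nothing to prove.

For the last claim of the theorem, take $C=N/(1008e\,n^3)$. Then $|I|=1$ and $q\ge L-O(\log n)$ on $I$. Since $2/\pi^2>1/5$, condition (8) holds for $m\le L/5$ and large $N$. ∎

## D Analysis of General Learners

### D.1 Proof of Theorem 3(a)

Put $U=\log(N/C)$ and $n=\lfloor U^2/(32\pi^2)\rfloor$. Use the windows

$$w_j=T\exp\Big(-\frac U4+(j-1)\frac{4\pi^2}U\Big),\qquad j=1,\dots,n.$$

For large $U$ we have $w_1=C\tau e^{3U/4}\ge4\tau$ and $w_n\le Te^{-U/8}\le T/(7n^2)$. By (4), $b_j\ge e^{-U/8}$.

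Let $\delta=e^{-U/8}/(630n^2\sqrt\tau)$. Draw $\zeta_1,\dots,\zeta_n$ independently and uniformly from the cube $[-\delta/\sqrt d,\delta/\sqrt d]^d$. The streams of Lemma 5 then satisfy $\|\mu_k\|\le\tau^{-1/2}$ at all times. Their increments are at most $\tau^{-1/2}/w_1\le\chi$ in the prefix and $\delta/\tau\le\chi$ afterwards, so A3 holds.

On stream $j$, a $C$-competitive learner has

$$\mathbb E\|\hat\theta-\zeta_j\|^2\le D:=C/w_1=e^{-3U/4}/\tau .$$

The differential entropy of $\zeta_j$ is $d\log(2\delta/\sqrt d)$. Its entropy given $\hat\theta$ is at most $\frac d2\log(2\pi eD/d)$, by the Gaussian maximum-entropy bound. Hence

$$I(\zeta_j;\hat\theta)\ge\frac d2\log\frac{2\delta^2}{\pi eD}=d\Big(\frac U4-O(\log U)\Big).\tag{9}$$

Condition all further information quantities on the learner's coins. Let $Z$ be its memory after step $T-\tau$. This is the same for all $j$. Since the $\zeta_j$ are independent,

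$$\sum_jI(\zeta_j;Z)\le S\log2 .$$

Let $Y$ be the transcript of the last $\tau$ steps on stream $j$. Each gradient, whichever objective is chosen, reveals a draw from $\mathcal N(\mu_i,I/d)$. Its divergence from $\mathcal N(0,I/d)$ is $d\|\mu_i\|^2/2\le d/(2\tau)$. Each yes/no answer carries at most $\log2$. The chain rule therefore gives

$$I(\zeta_j;Y\mid Z)\le I(\zeta_1,\dots,\zeta_n;Y\mid Z)\le d/2+d\log2 .$$

By data processing, the left side of (9) is at most $I(\zeta_j;Z)+2d$. Summing over $j$ gives $S\log2\ge nd\,(U/4-O(\log U))\ge c\,dU^3$. ∎

### D.2 Proof of Theorem 3(b)

Maintain the vectors of Algorithm 1 with $C=100$. The candidate outputs are $\theta_T$ and those $\hat\theta(\gamma)$ whose window is a multiple of $1/T$ in $[\tau,T]$. There are at most $T^2+1$ of them. With $3\log_2T$ questions, the learner finds the one whose expected error on this stream is smallest.

If $w\le100\tau/68$, then $\theta_T$ has error at most $100R(\gamma)$. Otherwise round $w$ up to the grid, obtaining $\gamma'$. For large $T$, Lemmas 1 and 2 give $R(\gamma')\le2R(\gamma)+32/T^2\le3R(\gamma)$. By (7), the chosen candidate has error at most $156R^*$.

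It remains to use finite precision. Let $\varepsilon=T^{-9}$. Project each $y_k$ onto the ball of radius $1/\varepsilon$. This moves it by at most $\varepsilon\|y_k\|^2$, which is $O(\varepsilon T^2)$ in $L^2$. After each update, round every stored vector to an $\varepsilon$-net of that ball with at most $(3/\varepsilon^2)^d$ points. All updates are convex combinations, so each stored vector stays within $O(\varepsilon T^2)$ of its exact value in $L^2$.

The nodes are $1/L$-separated, so (4) gives $|B_i(\gamma_i)|\ge N^{-5}$. Hence $|a_i(\gamma)|\le4N^5$, and the output changes by $O(mN^5\varepsilon T^2)=O(1/T)$ in $L^2$. Since $R^*\ge1/(34T)$, the learner is $200$-competitive for large $N$. Its memory is $(m+1)\lceil d\log_2(3/\varepsilon^2)\rceil=O(d\log^2N\log T)$ bits. ∎
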